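\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\exc}{\mathrm{exc}}

\title{Joint Transmission with Mixed Packet Sizes --\\ Tight Worst-Case Delay Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Joint Transmission (JT) lets several Base Stations (BSs) serve a user on the same time-frequency blocks. MaxWeight scheduling is throughput-optimal for JT, but its classical delay guarantee at load $\rho$ is only $O(\Delta/(1-\rho))$, where $\Delta$ is the largest number of users sharing a BS. With equal packet sizes and a bipartite backhaul, results on input-queued switches give far smaller delays. We show that mixed packet sizes rule out any such improvement in the worst case. For every fixed number $S\ge3$ of blocks per subframe, we construct networks with a bipartite backhaul, at most two BSs per user and three packet sizes in which \emph{every} policy has mean delay $\Omega(\Delta/(1-\rho))$. This holds at all loads above a constant $\rho_0(S)<1$, even with an ideal backhaul, unlimited computation and knowledge of future arrivals. In terms of the number $B$ of BSs, the optimal delay can be $B^{\Omega(1/\log\log B)}$ at a fixed load. For each $\delta>0$ it can be $B^{1-\delta}/(1-\rho)$ once $1-\rho$ is at most a suitable negative power of $\log B$. The same lower bounds hold for equal packet sizes and one block per subframe if three BSs may cooperate. In that setting, with clusters of $k$ BSs and $k$ large, the critical load for delay independent of the network size lies between $1/k$ and $O(\log^3k/k)$.
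\end{abstract}

\noindent{\bf Keywords:} Coordinated Multi-Point (CoMP), Joint Transmission, Scheduling, Queueing Networks, Delay Lower Bounds, Induced Matchings.

\section{Introduction}

In a cellular network with Coordinated Multi-Point (CoMP) Joint Transmission (JT), a cell-edge user is served by several Base Stations (BSs) at once. These BSs must use the same scheduled blocks, so their schedules are coupled. Grebla, Birand, van de Ven and Zussman~\cite{GBVZ} gave a queueing model for such networks, in which two BSs may cooperate and the number of blocks a packet occupies depends on its Modulation and Coding Scheme (MCS). They proved that a MaxWeight-type policy stabilizes the interior of the capacity region, and proposed larger clusters of BSs as a direction for further work.

Stability does not say how long packets wait. The standard drift argument bounds the mean delay of MaxWeight at load $\rho$ by $O(\Delta/(1-\rho))$, where $\Delta$ is the largest number of users that share a BS. This is the delay one would get by giving each user a separate, fixed share of the service. A good scheduler should be able to pool the queues at a BS and remove most of the factor $\Delta$. For input-queued switches this is possible~\cite{NMC,SWZ,MS,XZ}, and JT with equal packet sizes on a bipartite backhaul is essentially such a switch. It is therefore natural to expect low delay throughout the capacity region whenever each transmission involves only a few BSs.

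We show that this expectation fails under either of two modest changes: packets of different sizes, or clusters of three BSs. In both cases there are networks in which no policy improves on the classical bound by more than a constant factor. This happens at loads bounded away from one, uniformly in the size of the network. The lower bounds use no complexity assumption, and they apply to schedulers that know all future arrivals.

We first study a single subframe. We build networks that have $J$ efficient modes of operation, each serving its own class of low-rate users. Any schedule that mixes the classes must waste capacity in proportion to the amount of mixing. The difficulty is to obtain this global behavior when each user occupies only two or three BSs. We use graphs with many large induced matchings to separate the classes. We then use a probabilistically checkable proof, encoded in the remaining traffic, to force the network to agree on one mode.

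We then turn to the queues. Near full load there is little capacity to waste, so the scheduler can essentially only choose how often to run each mode. That choice cannot follow the independent fluctuations of the many users within a class.

Our contributions are as follows. (i) For two-BS JT with mixed packet sizes and any fixed number $S\ge3$ of blocks, the worst-case optimal delay is $\Theta(\Delta/(1-\rho))$ at all loads above a constant $\rho_0(S)<1$ (Proposition~\ref{pro:mw} and Theorem~\ref{th:main}). (ii) The factor multiplying $1/(1-\rho)$ can be nearly linear in the number of BSs, as soon as $1-\rho$ is polylogarithmically small (Theorem~\ref{th:linear}). (iii) For unit packets, one block and clusters of $k$ BSs, we determine up to a factor $O(\log^3k)$ the critical load for size-independent delay (Theorem~\ref{th:k}). All three are worst-case statements. The networks are artificial, and we do not compute $\rho_0(S)$.

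Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:problem} states the main bounds. The networks are built in Section~\ref{sec:constr} and their queues are analyzed in Section~\ref{sec:queue}. Section~\ref{sec:k} treats large clusters and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\section{Related Work}\label{sec:related}

MaxWeight was introduced in~\cite{TE}, and delay bounds from its quadratic drift appear, for example, in~\cite{LMNM}. For a switch with $B$ ports, batching gives delay $O(\log B/(1-\rho)^2)$~\cite{NMC}, and the dependence on $\rho$ was improved in~\cite{XZ}. In the heavy-traffic limit, delay of order $1/(1-\rho)$ with no factor growing in $B$ is obtained for saturated switches in~\cite{SWZ,MS}. Maximal scheduling gives small delay on a reduced region~\cite{Neely}. Our upper bounds, Propositions~\ref{pro:mw} and~\ref{pro:maximal}, are standard arguments of this kind. We include them to show that the lower bounds are tight or nearly so.

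Lower bounds that hold for all policies are usually derived from a bottleneck set or a face of the capacity region~\cite{GS,SWZ}. The closest result to ours is that of Kar, Luo and Sarkar~\cite{KLS}. They bound the delay by the chromatic number of an arbitrary conflict graph and show that this is tight for some graphs. An arbitrary conflict graph can simply forbid users of different classes to transmit together. We have to produce a similar effect from capacity constraints at two or three BSs per user. Shah, Tse and Tsitsiklis~\cite{STT} prove that low delay is computationally hard under general interference, which does not restrict schedulers with unlimited computation. Stochastic matching on hypergraphs~\cite{NB} is a different model, in which items arrive at the vertices. We know of no earlier policy-independent delay bound that grows with the network size at a fixed load when each user occupies boundedly many resources.

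Our tools come from other areas. Graphs made of large induced matchings go back to Ruzsa and Szemer\'edi~\cite{RS}. Lemma~\ref{lem:rs} is a variant of the constructions in~\cite{FLNRRS,AMS}, with the equal-norm idea of Behrend~\cite{Behrend}. Such graphs give lower bounds for streaming and stochastic matching~\cite{GKK,AKL}, where the input selects the relevant induced matching. Here the scheduler makes the selection, and it must be prevented from selecting a mixture. For that we use proofs of proximity~\cite{BGHSV,BS,Dinur}, expander replacement~\cite{PY}, the rings of the reduction to three-dimensional matching~\cite{GJ}, and a knapsack gadget of the kind used for demand matching~\cite{SV}. Section~\ref{sec:k} adapts the conflict graph of~\cite{FGLSS} and its sparsification by dispersers~\cite{Trevisan,HSS}.

\section{Network Model}\label{sec:model}

A network has $B$ BSs and a finite set of users. Each subframe has $S$ scheduled blocks. User $n$ has a nonempty \emph{cluster} $h(n)$ of BSs and a \emph{packet size} $\Gamma(n)\in\{1,\dots,S\}$. Sending one of its packets takes $\Gamma(n)$ blocks, with the same indices at every BS of $h(n)$. A BS can use each block once. A \emph{schedule} is a vector $\mu$ of nonnegative integers such that $\mu_n$ packets of each user $n$ can be sent in one subframe. The \emph{degree} of the network is the largest number of users whose clusters contain a given BS.

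\begin{definition}
A network is \emph{pairwise} if all clusters have at most two BSs. Its \emph{backhaul graph} has the two-element clusters as edges. A \emph{unit network of order $k$} has $S=1$ and clusters of at most $k$ BSs. Its schedules are the sets of users with disjoint clusters.
\end{definition}

Pairwise networks are the special case of the multiple-MCS model of~\cite[Appendix~B]{GBVZ} in which each user has one usable way of being served, this way always succeeds, and the backhaul is ideal. Requiring packets to cross the backhaul before a joint transmission only restricts the scheduler. Our lower bounds therefore remain valid, at the same arrival rates, with that requirement.

The queues start empty and evolve by
\begin{equation}\label{eq:evol}
L_n(t+1)=L_n(t)-\mu_n(t)+A_n(t).
\end{equation}
The arrivals $A_n(t)$ are independent Bernoulli variables with means $\lambda_n$. A \emph{policy} is any rule for choosing schedules $\mu(t)\le L(t)$. It may be randomized and may depend on the entire arrival sequence, including the future.

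The capacity region $\Lambda$ is the convex hull of the schedules. The \emph{load} of $\lambda\ne0$ is the least $\rho$ with $\lambda\in\rho\Lambda$. We write $\|\cdot\|$ for the sum of the entries of a nonnegative vector, and $\log$ for the binary logarithm.

\section{The Minimum Delay Problem}\label{sec:problem}

Following Little's law, we define the mean backlog and mean delay of a policy by
\[
\bar L=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\E\|L(\tau)\|,
\qquad \bar W=\frac{\bar L}{\|\lambda\|}.
\]
The problem is to minimize $\bar W$. The benchmark is MaxWeight, which picks a schedule $\mu$ maximizing $\sum_nL_n(t)\mu_n$ and sends $\min\{\mu_n,L_n(t)\}$ packets to user $n$.

\begin{proposition}\label{pro:mw}
In a network of degree at most $\Delta$ with clusters of at most $k$ BSs, MaxWeight at load $\rho<1$ has
\[
\bar W\le\frac{k(S^2+1)}{2}\cdot\frac{\Delta}{1-\rho}.
\]
\end{proposition}

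Our main result is that this dependence on $\Delta$ and $\rho$ is optimal. It holds in each of the following two classes:
\begin{itemize}
\item[(P)] for any fixed $S\ge3$, pairwise networks with a bipartite backhaul graph, packet sizes in $\{1,S-1,S\}$, and at most one user per cluster;
\item[(U)] unit networks of order $3$.
\end{itemize}

\begin{theorem}\label{th:main}
In each of the classes (P) and (U) there are constants $c,C>0$ and $\rho_0<1$, depending only on $S$, with the following property. For every sufficiently large $\Delta$ there is a network in the class with degree at most $\Delta$ and $\Delta\le B\le\Delta^{C\log\log\Delta}$, and a vector $\lambda^*$ of load $1$, such that for all $\rho\in[\rho_0,1)$ every policy at rates $\rho\lambda^*$ has
\[
\bar W\ge\frac{c\,\Delta}{1-\rho}\ge\frac{c\,B^{1/(C\log\log B)}}{1-\rho}.
\]
\end{theorem}

If the load is allowed to approach one very slowly with $B$, the dependence on $B$ becomes almost linear.

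\begin{theorem}\label{th:linear}
For every $\delta>0$ there is $a'>0$ such that each of the classes (P) and (U) contains arbitrarily large networks with the following property. There is a vector $\lambda^*$ of load $1$ such that, whenever $0<1-\rho\le(\log B)^{-a'}$, every policy at rates $\rho\lambda^*$ has
\[
\bar W\ge\frac{B^{1-\delta}}{1-\rho}.
\]
\end{theorem}

Networks in (P) have degree at most $B$, so for them Theorem~\ref{th:linear} is within a factor $O(B^\delta)$ of Proposition~\ref{pro:mw}. At load $1-(\log B)^{-a'}$, a switch has polylogarithmic delay~\cite{NMC}. Thus mixed packet sizes can raise the optimal delay from polylogarithmic to nearly linear.

\section{Minimum Delay Problem -- Constructions}\label{sec:constr}

This section concerns a single subframe. We state the property that forces large delay and then construct networks that have it.

\subsection{Rigid Networks}

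Let $\cE_1,\dots,\cE_J$ be disjoint sets of users, called \emph{classes}. Their union is $\cE$, and its members are called \emph{light}. The \emph{excess} of a schedule over mode $j$ is
\[
\exc_j(\mu)=\sum_{n\in\cE_j}(\mu_n-1)^++\sum_{n\in\cE\setminus\cE_j}\mu_n .
\]

\begin{definition}\label{def:rigid}
For $\kappa>0$, a network is \emph{$(J,R,\kappa)$-rigid} if it has classes $\cE_1,\dots,\cE_J$ of the same even size $R>0$, zero-one schedules $\mu^1,\dots,\mu^J$, and a \emph{slack function} $s(\mu)=\beta-\langle w,\mu\rangle$ with $w\ge0$ and $0<\beta\le(S+1)B$, such that:
\begin{itemize}
\item[(R1)] the light users served by $\mu^j$ are exactly those of $\cE_j$;
\item[(R2)] $s(\mu^j)=0$ for every $j$;
\item[(R3)] every schedule $\mu$ satisfies $\min_j\exc_j(\mu)\le\kappa\,s(\mu)$.
\end{itemize}
Its \emph{nominal rates} are $\lambda^*=\frac1J\sum_j\mu^j$.
\end{definition}

By (R3), $s\ge0$ on $\Lambda$. By (R2), $s(\lambda^*)=0$. Hence $\lambda^*$ has load $1$. Each light user has nominal rate $1/J$. We want $J$ to be large while $\kappa$ stays bounded and $R/B$ stays large.

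\subsection{Separating the Classes}

\begin{definition}
An \emph{induced system} with parameters $(\nu,J,\nu_0)$ is a bipartite graph $F$ on a set $X$ of $\nu$ vertices, together with sets $X_1,\dots,X_J\subseteq X$. The edges of $F$ are partitioned into matchings $F_1,\dots,F_J$ of even size $\nu_0$, and the edges with both ends in $X_j$ are exactly those of $F_j$.

The system is \emph{succinct} if there is a Boolean circuit of size $\nu(\log\nu)^{O(1)}$, with at most $2\nu$ inputs, whose accepted inputs, restricted to the first $\nu$ positions, are exactly the indicator vectors of the sets $X_j$.
\end{definition}

\begin{lemma}\label{lem:rs}
Succinct induced systems with $\nu\ge2J$ exist in both of the following ranges:
\begin{itemize}
\item[(a)] for every large $J$, with $\nu\le J^{O(\log\log J)}$ and $\nu_0\ge\nu/64$;
\item[(b)] for every fixed integer $a\ge1$ and infinitely many $\nu$, with $J\ge\nu^{a/(a+1)-o(1)}$ and $\nu_0\ge\nu/(16(\log\nu)^{2a+1})$.
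\end{itemize}
\end{lemma}

The edges of $F$ will be the light users. If other traffic leaves exactly the BSs of $X_j$ available, only class $j$ can be served. It remains to design traffic that leaves approximately such a set available whenever it is served efficiently.

\subsection{Enforcing a Common Mode}

We use two published results. The first is the existence of proofs of proximity, or assignment testers, of quasilinear length. See~\cite[Section~9]{Dinur}, which builds on~\cite{BS}.

\begin{fact}\label{fact:pcpp}
There is an absolute constant $\gamma>0$ such that every satisfiable Boolean circuit of size $z$ (counting inputs) has a list of at most $z(\log z)^{O(1)}$ constraints with the following properties. Each constraint involves at most three Boolean variables, which are inputs of the circuit or auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. If the input part of an assignment differs from every accepted input in at least a fraction $\xi$ of the positions, the assignment violates at least a fraction $\gamma\xi$ of the constraints.
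\end{fact}

In~\cite{Dinur} the constraints involve two variables over a constant alphabet. Writing the symbols in binary and evaluating each constraint gate by gate gives the form above. The second result is the existence of expanders; see~\cite[Section~2]{Dinur}.

\begin{fact}\label{fact:exp}
There are constants $d_0$ and $h_0>0$ such that every finite set carries a $d_0$-regular multigraph in which each subset $U$ of at most half the vertices has at least $h_0|U|$ outgoing edges.
\end{fact}

\begin{lemma}\label{lem:csp}
For a succinct induced system there are an integer $1\le r\le(\log\nu)^{O(1)}$ and a system of constraints on $O(r\nu)$ Boolean variables with the following properties. Each constraint involves at most three distinct variables, and each variable occurs in $O(1)$ constraints. The variables include \emph{outputs} $y_{x,i}$ for $x\in X$ and $1\le i\le r$. Moreover:
\begin{itemize}
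\item[(i)] for each $j$ there is a satisfying assignment $\alpha^j$ in which $y_{x,i}=1$ exactly when $x\in X_j$;
\item[(ii)] if an assignment violates $v$ constraints, then for some $j$ it differs from $\alpha^j$ on $O(v)$ outputs.
\end{itemize}
The constants in $O(r\nu)$, $O(1)$ and $O(v)$ are absolute.
\end{lemma}

\subsection{Clusters of Three BSs}\label{sec:three}

We turn the system of Lemma~\ref{lem:csp} into a hypergraph $\mathcal H$. Its vertices are the BSs of a unit network, and its edges are the users' clusters.

Give each variable one \emph{socket} for each constraint containing it, and one more if it is an output. Discard variables with no socket. A variable with $d$ sockets gets \emph{ring vertices} $c_1,\dots,c_{2d}$, indexed cyclically, and two \emph{tips} $p_{i,0},p_{i,1}$ for each socket $i$. There are four kinds of edges.
\begin{itemize}
\item \emph{Ring edges.} For each socket $i$ there is a $0$-edge $\{c_{2i-1},c_{2i},p_{i,1}\}$ and a $1$-edge $\{c_{2i},c_{2i+1},p_{i,0}\}$. Choosing all $b$-edges covers the ring and leaves exactly the tips $p_{i,b}$ free.
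\item \emph{Constraint edges.} For each constraint and each assignment to its variables that satisfies it, there is an edge containing one tip of each of these variables. It is the tip $p_{i,b}$, where $i$ is the socket for this constraint and $b$ is the assigned value.
\item \emph{Relay edges.} Let $i$ be the extra socket of an output. If the output belongs to a left vertex of $F$, its \emph{port} is $p_{i,1}$. If it belongs to a right vertex, its port is a new \emph{relay} vertex, joined to $p_{i,0}$ by an edge of size two.
\item \emph{Light edges.} For each $\{x,x'\}\in F_j$ and $1\le i\le r$, an edge of size two joins the ports of $y_{x,i}$ and $y_{x',i}$. These edges form $\cE_j$.
\end{itemize}
The \emph{tight} vertices are the ring vertices, both tips of every constraint socket, and the tips that lie in relay edges.

\begin{lemma}\label{lem:three}
For $J\ge4$, the unit network $\mathcal H$ has order $3$, degree at most $J+1$, and $r\nu\le B=O(r\nu)$. It is $(J,r\nu_0,O(1))$-rigid, with slack equal to the number of uncovered tight vertices.
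\end{lemma}

\subsection{Clusters of Two BSs}

Fix $S\ge3$. Call the ring and constraint edges of $\mathcal H$ \emph{heavy}, and pad each of them to size $S$ with new vertices of its own. The new vertices are not tight. We define a pairwise network as follows.
\begin{itemize}
\item Each vertex is a BS. It has a local user, its \emph{filler}, with packet size $S-1$.
\item Each heavy edge $e$ gets a further BS, its \emph{hub}. The hub has a local user with packet size $S$. It also shares one user of packet size $1$ with each of the $S$ vertices of $e$.
\item Each relay edge and each light edge is a user of packet size $1$, served by its two vertices.
\end{itemize}
A vertex that serves its filler has one block left. If its vertices do so, a hub can fill its subframe only by serving all of them or none of them.

\begin{lemma}\label{lem:two}
For $J\ge S+4$, this network belongs to (P), has degree at most $J+2$, and has $r\nu\le B=O_S(r\nu)$. It is $(J,r\nu_0,O_S(1))$-rigid.
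\end{lemma}

\section{Queueing Dynamics}\label{sec:queue}

We now run a rigid network over many subframes at load $1-\varepsilon$. If the mean backlog is finite, the average slack is $\varepsilon\beta$. By (R3), only $O(\varepsilon B)$ light packets per subframe can then be sent in excess of the current mode.

Over $Jm$ subframes, each light user receives about $m$ packets, with fluctuations of order $\sqrt m$. All users of a class get the same service opportunities from the modes, so these fluctuations can be absorbed only by excess service. When $R/B$ is constant, the excess amounts to $O(\varepsilon m)$ packets per user. Taking $m$ to be a small multiple of $\varepsilon^{-2}$ leaves a backlog of order $1/\varepsilon$ per user. The next proposition makes this precise.

\begin{proposition}\label{pro:queue}
For all $S$ and $\kappa$ there is $c>0$ with the following property. Consider a $(J,R,\kappa)$-rigid network with $J\ge2$, and let $\sigma=R/B$. If $0<1-\rho\le c\sigma$, then every policy at rates $\rho\lambda^*$ has
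\[
\bar W\ge\frac{c\,\sigma^2J}{1-\rho}.
\]
\end{proposition}

Theorems~\ref{th:main} and~\ref{th:linear} follow by applying it to the networks obtained from parts (a) and (b) of Lemma~\ref{lem:rs}.

\section{Larger Clusters}\label{sec:k}

Let $\rho_k$ be the supremum of the $\rho\le1$ for which the optimal delay is bounded uniformly over all unit networks of order $k$ and all rates of load at most $\rho$. Theorem~\ref{th:main} shows that $\rho_k<1$ for every $k\ge3$. A greedy scheduler shows that $\rho_k\ge1/k$.

\begin{proposition}\label{pro:maximal}
In a unit network of order $k$ at load $\rho<1/k$, a policy that always serves an inclusion-maximal set of backlogged users with disjoint clusters, chosen from the current queue lengths, has $\bar W\le3k/(2(1-k\rho))$.
\end{proposition}

For large $k$, no scheduler can guarantee bounded delay on a much larger part of the capacity region.

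\begin{theorem}\label{th:k}
There is an absolute constant $C$ such that the following holds for all sufficiently large $k$, and all $J$ sufficiently large in terms of $k$. There is a unit network of order $k$ with degree at most $2J$ and $B\le J^{O_k(\log\log J)}$, and a vector $\lambda^*\in\Lambda$, such that for every $\rho\in[C\log^3k/k,\,1]$ every policy at rates $\rho\lambda^*$ has $\bar W\ge J/64$. Consequently,
\[
\frac1k\le\rho_k\le\frac{C\log^3k}{k}.
\]
\end{theorem}

At such low loads, background traffic cannot enforce a mode. Instead we place the verification of the mode inside the clusters of the light users themselves.

\section{Conclusions}\label{sec:concl}

We determined the worst-case optimal delay of two-BS JT with mixed packet sizes. For fixed $S\ge3$ and loads above a constant, it is $\Theta(\Delta/(1-\rho))$, and MaxWeight attains it. The obstruction is present even for a scheduler with unlimited computation and perfect foresight. To guarantee small delay, one must therefore restrict the network or reduce the load. With unit packets and clusters of $k$ BSs, the load may have to fall to roughly $1/k$.

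Several questions remain. At a fixed load we do not know whether $B^{\Omega(1/\log\log B)}$ can be improved to a power of $B$. We have not determined $\rho_3$, or whether the logarithms in Theorem~\ref{th:k} are needed. It would also be useful to characterize the sets of packet sizes for which the queues at a BS can always be pooled.

\appendices
\section{Proofs}

\begin{proof}[{\bf (Proposition~\ref{pro:mw})}]
Each user shares a BS with fewer than $k\Delta$ other users. The users can therefore be split into $k\Delta$ groups with disjoint clusters within each group. Serving one packet to every user of a group is a schedule. Hence $\mathbf 1/(k\Delta)\in\Lambda$, and by convexity $\lambda+(1-\rho)\mathbf 1/(k\Delta)\in\Lambda$. The schedule $\mu$ picked by MaxWeight thus satisfies $\langle L,\mu-\lambda\rangle\ge(1-\rho)\|L\|/(k\Delta)$.

Let $d_n=\min\{\mu_n,L_n\}$. Since $\mu_n\le S$, we have $(L_n-d_n)^2\le L_n^2-2L_n\mu_n+S^2d_n$. The conditional drift of $\sum_nL_n^2$ is therefore at most
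\[
-\frac{2(1-\rho)}{k\Delta}\|L\|+S^2\|d\|+\|\lambda\|.
\]
Sum over time. Expected departures never exceed expected arrivals, so $2(1-\rho)\bar L/(k\Delta)\le(S^2+1)\|\lambda\|$.
\end{proof}

\begin{proof}[{\bf (Lemma~\ref{lem:rs})}]
Suppose that $u_1,\dots,u_J\in\{0,\dots,\ell\}^d$ and integers $1\le g\le q$ satisfy
\[
\langle u_j,u_j\rangle=q,\qquad \langle u_i,u_j\rangle\le q-g\quad(i\ne j).
\]
Let $X$ consist of a left and a right copy of $Q=\{0,\dots,2d\ell-1\}^d$. Then $\nu=2|Q|\ge2J$. Put $I=\{0,\dots,g-1\}$. For an offset $b_j$ modulo $2q$, let $X_j$ consist of the left vertices $x$ and right vertices $x'$ with
\[
\langle u_j,x\rangle-b_j\in I,\qquad
\langle u_j,x'\rangle-b_j-q\in I \pmod{2q}.
\]
Let $F_j$ join each left vertex $x\in X_j$ to the right vertex $x+u_j$, whenever the latter lies in $Q$. This is a matching inside $X_j$. Different matchings share no edge, because an edge determines $u_j$.

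At least $(1-\frac1{2d})^d|Q|\ge|Q|/2$ points $x\in Q$ have $x+u_j\in Q$. By averaging, some offset gives $|F_j|\ge g|Q|/(4q)$. This number is at least $2$ in both applications below. We delete edges so that all matchings have the same even size $\nu_0\ge g\nu/(16q)$.

Suppose an edge of $F_i$ has both ends in $X_j$. Then $\langle u_j,u_i\rangle-q$ is congruent modulo $2q$ to an integer of absolute value less than $g$. For $i\ne j$ it lies in $[-q,-g]$, so this is impossible. We thus have an induced system.

For succinctness, let the circuit read a subset of $X$ and a pair $(u,b)$, which takes $O(\log\nu)$ bits. It checks that $(u,b)$ is one of the $J$ pairs $(u_j,b_j)$, and then checks the membership of each vertex by one inner product. Its size is $\nu(\log\nu)^{O(1)}$.

For (a), take $\ell=1$, $d$ divisible by $8$, $q=d/2$ and $g=d/8$. We need binary vectors of weight $d/2$ at pairwise Hamming distance at least $d/4$. A ball of radius $d/4$ has at most $2^{0.82d}$ points, so a greedy choice gives at least $2^{0.18d}/(d+1)$ vectors. Hence $d=O(\log J)$ suffices, and $\nu=2(2d)^d=J^{O(\log\log J)}$.

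For (b), take $\ell=d^a$ and $g=1$. Use all vectors of $\{1,\dots,\ell\}^d$ that have the most frequent squared norm $q$. Distinct integer vectors of squared norm $q$ have inner product at most $q-1$. Here $q\le d^{2a+1}$, $J\ge d^{ad-2a-1}$ and $\nu=2(2d^{a+1})^d$. Since $d\le\log\nu$, the claim follows as $d\to\infty$.
\end{proof}

\begin{proof}[{\bf (Lemma~\ref{lem:csp})}]
Apply Fact~\ref{fact:pcpp} to the circuit of the system. Repeating the whole list if necessary, we obtain $m$ constraints with $\nu\le m\le\nu(\log\nu)^{O(1)}$. Let $r=\lceil m/\nu\rceil$, so that $m\le r\nu\le2m$.

Replace each variable by a \emph{cloud} of new variables, one for each constraint in which it occurs, and let each constraint use its own copies. To the cloud of the input that represents $x\in X$, add the outputs $y_{x,1},\dots,y_{x,r}$. Put an expander from Fact~\ref{fact:exp} on each cloud, with an equality constraint for every edge that is not a loop. There are at most $3m+r\nu\le4r\nu$ variables, each in at most $d_0+1$ constraints. Copying a satisfying assignment to the clouds proves (i).

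For (ii), take an assignment that violates $v$ constraints, and give each original variable the majority value of its cloud. By expansion, at most $v/h_0$ new variables disagree with their majority. Each of them occurs in at most one of the original $m$ constraints. The majority assignment therefore violates at most $v'=(1+1/h_0)v$ of those constraints.

The circuit has at most $2\nu$ inputs. By Fact~\ref{fact:pcpp}, for some $j$ the majority assignment differs from the indicator of $X_j$ at no more than $2\nu v'/(\gamma m)$ vertices. The number of outputs that differ from $\alpha^j$ is at most
\[
\frac v{h_0}+r\cdot\frac{2\nu v'}{\gamma m}\le\frac v{h_0}+\frac{4v'}{\gamma}=O(v).\qedhere
\]
\end{proof}

\begin{proof}[{\bf (Lemma~\ref{lem:three})}]
Every variable contributes $O(1)$ vertices, and every output contributes a port. A port lies in at most $J$ light edges and one other edge. Any other vertex lies in at most five edges. This gives the size and degree. The number of uncovered tight vertices has the form $\beta-\langle w,\mu\rangle$, where $\beta$ is the number of tight vertices and $w_e$ is the number of them in $e$.

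Define $\mu^j$ from $\alpha^j$. For each variable of value $b$, take all its $b$-edges. For each constraint, take the edge given by $\alpha^j$. Take the relay edge of each right output of value $0$. These edges are disjoint and cover all tight vertices. A port is left free exactly when its output has value $1$, so we may add all edges of $\cE_j$. This proves (R1) and (R2).

For (R3), let $M$ be a set of disjoint edges that leaves $s$ tight vertices uncovered. Call a variable \emph{intact} if all its tight vertices are covered. At most $s$ variables are not intact. Ring vertices lie only in ring edges, and an even cycle has exactly two perfect matchings. So for an intact variable, $M$ contains exactly its $b$-edges for one value $b$. Give the variable this value, and give the other variables arbitrary values.

Consider a constraint whose variables are all intact, and any one of its sockets. The tip left free by the ring is tight, so $M$ contains an edge of this constraint. That edge avoids the chosen ring edges, and hence it agrees with the values of all its variables. The constraint is therefore satisfied. It follows that only $O(s)$ constraints are violated. By Lemma~\ref{lem:csp}, for some $j$ only $O(s)$ outputs differ from $\alpha^j$.

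If an intact output has value $0$, its port is covered by an edge that is not light. For a left output this is a ring edge. For a right output it is the relay edge, which is needed to cover the tight tip. Now take a light edge of $M$ outside $\cE_j$. The corresponding edge of $F$ has an end outside $X_j$. The output at that end is either not intact, or has value $1$ and so differs from $\alpha^j$. There are $O(s)$ such outputs, and each port lies in at most one edge of $M$. Thus $\exc_j(M)=O(s)$.
\end{proof}

\begin{proof}[{\bf (Lemma~\ref{lem:two})}]
Put the hubs and relays on one side and all remaining BSs on the other. Every two-BS cluster has one BS on each side, and no cluster is repeated. So the network belongs to (P). There are $O(r\nu)$ heavy edges, which gives the size. A hub has $S+1$ users, and a vertex has one more user than it has edges. This gives the degree.

Since $2(S-1)>S$, a filler is served at most once per subframe. Define
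\[
s(\mu)=\sum_{\text{vertices }v}\bigl(1-\mu_{\text{filler of }v}\bigr)
+\sum_{b\text{ a hub or tight}}\Bigl(S-\sum_{n:\,b\in h(n)}\Gamma(n)\mu_n\Bigr).
\]
All terms are nonnegative integers, and $s$ has the form required by Definition~\ref{def:rigid}.

Start from the $j$th mode of $\mathcal H$. For each heavy edge in it, let the hub serve its $S$ shared users on $S$ different blocks. Let every other hub serve its local user. Serve each relay or light edge of the mode on any one block. Each vertex now carries at most one packet of size $1$, so its filler fits in the remaining blocks. All hubs and tight vertices are full. This proves (R1) and (R2).

For (R3), take a schedule with slack $s$. Call a BS \emph{defective} if it contributes a positive term to the slack. There are at most $s$ such BSs. A vertex that is not defective carries at most one packet of size $1$, and exactly one if it is tight.

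Call an edge \emph{clean} if none of its vertices, including the padding, is defective and its hub, if it has one, is not defective. Let $M$ consist of the clean edges for which some packet of size $1$ is sent. Consider a heavy edge in $M$. Its hub has no room for the local packet but is full, so it sends $S$ packets of size $1$. Each of the $S$ vertices takes at most one of them, and hence exactly one. Thus every edge of $M$ uses the single spare block at each of its vertices. The edges of $M$ are therefore disjoint.

A tight vertex not covered by $M$ is defective, or lies in an edge that is neither light nor clean. A defective BS spoils at most five edges that are not light, and each of these has at most three tight vertices. So $M$ leaves at most $16s$ tight vertices uncovered. By Lemma~\ref{lem:three}, $\exc_j(M)=O(s)$ for some $j$. Every light packet not accounted for by $M$ uses a defective BS, and there are at most $Ss$ such packets. Hence $\exc_j(\mu)=O_S(s)$.
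\end{proof}

\begin{proof}[{\bf (Proposition~\ref{pro:queue})}]
Put $\varepsilon=1-\rho$ and
\[
C_1=\kappa(S+1)+S,\qquad x=\frac{\sigma}{30C_1\varepsilon},\qquad m=\lfloor x^2\rfloor,\qquad T=Jm.
\]
We take $c=1/(1500SC_1)$, so that $x\ge1$. A subframe carries at most $SB$ packets. Hence $\|\lambda\|\le SB$ and $\sigma\le S$, and in particular $\rho\ge1/2$. We may assume that $\bar L<\infty$.

\emph{Step 1: the slack.} By \eqref{eq:evol} and $\langle w,\lambda\rangle=\rho\beta$,
\begin{equation}\label{eq:slack}
\sum_{\tau<t}\E\,s(\mu(\tau))=\varepsilon\beta t+\E\langle w,L(t)\rangle .
\end{equation}

\emph{Step 2: one window.} Fix a partition of each class into pairs. Consider the subframes $t-T,\dots,t-1$. In each pair, select a user with the larger number of arrivals in this window.

The two counts $Y,Y'$ of a pair are independent $\mathrm{Bin}(T,\rho/J)$ variables. Their difference $Z$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $v=2\rho m(1-\rho/J)\ge m/2$, and $\E Z^4\le v+3v^2\le5v^2$. By H\"older's inequality,
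\[
\E|Z|\ge\frac{v^{3/2}}{(\E Z^4)^{1/2}}\ge\sqrt{m/10}.
\]
Therefore $\E\max\{Y,Y'\}=\rho m+\frac12\E|Z|\ge\rho m+0.15\sqrt m$.

Exactly $R/2$ users of each class are selected. By (R3), in subframe $\tau$ the selected users are sent at most $R/2+\kappa s(\mu(\tau))$ packets in total. This holds on every sample path, whatever the policy knows. Their backlog at time $t$ is at least their arrivals in the window minus their departures in the window. So
\begin{equation}\label{eq:window}
\E\|L(t)\|\ge\frac{JR}{2}\bigl(0.15\sqrt m-\varepsilon m\bigr)-\kappa\sum_{\tau=t-T}^{t-1}\E\,s(\mu(\tau)).
\end{equation}

\emph{Step 3: averaging.} Since $\bar L<\infty$, there are arbitrarily large times $t_0$ at which $\E\|L(t_0)\|\le\bar L+1$. Sum \eqref{eq:window} over $T\le t<t_0$. Each slack term is nonnegative and appears at most $T$ times. Apply \eqref{eq:slack}, divide by $t_0$, and let $t_0\to\infty$ along these times. Using $\beta\le(S+1)R/\sigma$ and $\sigma\le S$, we obtain
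\[
\bar L\ge JR\Bigl(0.075\sqrt m-\frac{C_1\varepsilon m}{\sigma}\Bigr)
=JR\Bigl(0.075\sqrt m-\frac{m}{30x}\Bigr).
\]
As $x/2\le\sqrt m\le x$, the right side is at least $0.04JR\sqrt m\ge0.02JRx$. Dividing by $\|\lambda\|\le SB$ gives $\bar W\ge c\sigma^2J/\varepsilon$.
\end{proof}

\begin{proof}[{\bf (Theorems~\ref{th:main} and~\ref{th:linear})}]
By Lemmas~\ref{lem:csp}--\ref{lem:two}, a succinct induced system with large $J$ yields a rigid network in each of (P) and (U). These networks have
\[
\nu\le B\le\nu(\log\nu)^{O(1)},\qquad \kappa=O_S(1),\qquad \sigma=\Omega_S(\nu_0/\nu),
\]
and degree at most $J+2$.

For Theorem~\ref{th:main}, use Lemma~\ref{lem:rs}(a) with $J=\Delta-2$. Then $\sigma=\Omega_S(1)$ and $\Delta\le B\le\Delta^{C\log\log\Delta}$. Proposition~\ref{pro:queue} gives the first inequality. The second follows from $\log B\le C\log\Delta\,\log\log B$.

For Theorem~\ref{th:linear}, use Lemma~\ref{lem:rs}(b) with $1/(a+1)<\delta$, and set $a'=2a+2$. Then $\sigma=\Omega_S((\log B)^{-2a-1})$ and $J\ge B^{a/(a+1)-o(1)}$. For large $B$ we have $(\log B)^{-a'}\le c\sigma$ and $c\sigma^2J\ge B^{1-\delta}$. Proposition~\ref{pro:queue} completes the proof.
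\end{proof}

\begin{proof}[{\bf (Proposition~\ref{pro:maximal})}]
For a BS $b$, let $L_b,A_b,\mu_b,\lambda_b$ denote sums over the users whose clusters contain $b$. Then $\lambda_b\le\rho$, $\mu_b\in\{0,1\}$ and $\E A_b^2\le2\lambda_b$. By maximality, every backlogged user $n$ has $\sum_{b\in h(n)}\mu_b\ge1$. Hence
\[
\sum_bL_b(\lambda_b-\mu_b)=\sum_nL_n\sum_{b\in h(n)}(\lambda_b-\mu_b)\le-(1-k\rho)\|L\|.
\]
The conditional drift of $\sum_bL_b^2$ is thus at most $-2(1-k\rho)\|L\|+2k\|\lambda\|+k\|\mu\|$. Summing over time gives $2(1-k\rho)\bar L\le3k\|\lambda\|$.
\end{proof}

\begin{proof}[{\bf (Theorem~\ref{th:k})}]
With $\gamma$ from Fact~\ref{fact:pcpp}, set
\[
p=\Bigl\lceil\frac{16\ln k}{\gamma}\Bigr\rceil,\qquad
f=\Bigl\lfloor\frac{k-2}{6p}\Bigr\rfloor,\qquad
\eta=\frac{3\ln f}{f},\qquad
\theta=64\Bigl(3p\eta+\frac1k\Bigr).
\]
Then $\theta=O(\log^3k/k)$, and $\eta<1$ for large $k$.

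\emph{Step 1: tests.} Take the induced system of Lemma~\ref{lem:rs}(a). Its binary vectors $u_1,\dots,u_J$ have length $d=O(\log J)$ and pairwise distance at least $d/4$. Ignore the vertices that lie in no $X_j$, since they are isolated.

For each remaining $x\in X$, apply Fact~\ref{fact:pcpp} to a circuit of size $O(Jd)$ that accepts exactly $\{u_j:x\in X_j\}$. All these lists share the same $d$ input variables and have separate auxiliary variables. Repeat constraints cyclically so that all lists have the same length $m=J^{O(1)}$. This replaces $\gamma$ by at worst $\gamma/2$. For each $j$, fix an assignment $\alpha^j$ with input part $u_j$ that satisfies the lists of all $x\in X_j$.

A \emph{site} is a pair $(x,\omega)$ with $\omega\in\{1,\dots,m\}^p$. It \emph{reads} the at most $3p$ variables in constraints $\omega_1,\dots,\omega_p$ of the list of $x$. It \emph{passes} under an assignment if these constraints hold.

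Given any assignment, let $u_j$ be nearest to its input part. Every other $u_i$ is then at distance at least $d/8$ from the input part. For $x\notin X_j$, at least a fraction $\gamma/16$ of the list of $x$ is therefore violated. So
\begin{equation}\label{eq:pass}
\#\{\text{passing sites }(x,\omega):x\notin X_j\}\le\nu m^pe^{-\gamma p/16}\le\nu m^p/k.
\end{equation}

\emph{Step 2: dispersers.} For a variable $y$, let $P_y$ be the set of sites that read it. We claim that there is an $f$-regular bipartite multigraph $H_y$ with sides $P_y\times\{0\}$ and $P_y\times\{1\}$ in which any two sets on opposite sides, each larger than $\eta|P_y|$, are joined by an edge.

For nonempty $P_y$, take the union of $f$ independent uniform perfect matchings and let $z=\lfloor\eta|P_y|\rfloor+1$. Two given sets of size $z$ have no edge between them with probability at most $(1-z/|P_y|)^{zf}\le e^{-\eta zf}$. There are at most $(e/\eta)^{2z}$ pairs of sets. For large $k$ we have $\eta f>2\ln(e/\eta)$, and the union bound proves the claim.

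\emph{Step 3: the network.} The BSs are the sites and the edges of all the graphs $H_y$. For each $\{x,x'\}\in F_j$ and each $\omega$ there is a user of class $j$, whose cluster contains the sites $(x,\omega)$ and $(x',\omega)$. For each of these two sites $\pi$ and each variable $y$ that $\pi$ reads, the user \emph{claims} the vertex $(\pi,\alpha^j_y)$ of $H_y$, and the $f$ edges at that vertex are added to its cluster.

Clusters have at most $2+6pf\le k$ BSs. A site belongs to at most one user of each class, so the degree is at most $2J$. Also $B\le k\nu m^p=J^{O_k(\log\log J)}$. Each class has $R=\nu_0m^p\ge\nu m^p/64$ users.

Users of one class have distinct sites and claim vertices on only one side of each $H_y$. Each class is therefore a schedule. Consequently the vector $\lambda^*$ with all entries $1/J$ lies in $\Lambda$.

\emph{Step 4: every schedule is close to one class.} Fix a schedule. One user claims vertices on only one side of $H_y$, and different scheduled users share no BS. So no edge of $H_y$ joins two vertices claimed by scheduled users. One side of $H_y$ thus contains at most $\eta|P_y|$ such vertices. Give $y$ the value of the other side.

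Under this assignment, at most $\eta\sum_y|P_y|\le3p\eta\nu m^p$ scheduled users claim a wrong value. For every other scheduled user, both sites pass. Let $u_j$ be nearest to the input part. A user outside class $j$ has a site $(x,\omega)$ with $x\notin X_j$, and each site belongs to at most one scheduled user. By \eqref{eq:pass}, the schedule contains at most $(3p\eta+1/k)\nu m^p\le\theta R$ users outside class $j$. We call $j$ its mode.

\emph{Step 5: the queues.} Let $4\theta\le\rho\le1$, and consider any window of $T=\lfloor J/8\rfloor$ subframes. The number $Y_j$ of class-$j$ arrivals in the window has mean $\zeta=\rho RT/J$ and variance at most $\zeta$. For large $J$ we have $\zeta\ge1$. From $(Y_j-2\zeta)^+\le(Y_j-\zeta)^2/(4\zeta)$ we get $\E(Y_j-2\zeta)^+\le1/4$.

At most $T$ classes occur as modes in the window. However they are chosen, their arrivals total at most $2\zeta T+\sum_j(Y_j-2\zeta)^+$. By Step 4, all other classes together are sent at most $\theta RT\le\zeta J/4$ packets. The expected backlog at the end of the window is therefore at least
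\[
\zeta J-2\zeta T-\frac J4-\frac{\zeta J}{4}\ge\frac{\zeta J}{4}=\frac{\rho RT}{4}.
\]
Since $\|\rho\lambda^*\|=\rho R$, we conclude that $\bar W\ge T/4\ge J/64$. Letting $J\to\infty$ gives $\rho_k\le4\theta$, and Proposition~\ref{pro:maximal} gives $\rho_k\ge1/k$.
\end{proof}

\end{document}
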